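\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\I}{\mathrm I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calN}{\mathcal N}
\newcommand{\Gobs}{\Gamma_{\mathrm{obs}}}
\newcommand{\pv}{\mathrm{p.v.}}

\begin{document}

\title{Exact error asymptotics and shape sensitivity for a penalized model of faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article analyzes an approximate model for an elastic medium containing a fault, in which the displacement is duplicated and the slip is imposed by penalization with a small parameter $\e$. Dapogny recently bounded its $H^1$ error by $C\e^{1/2}$, for the conductivity equation, a smooth closed fault and a $\calC^{1,\alpha}$ slip. We show that the optimal rate for such slips is $\e^{1/2+\alpha}$, $\e|\log\e|^{1/2}$ or $\e$, according to whether $\alpha$ is smaller than, equal to, or larger than $1/2$. This also holds for elasticity and for open faults, in any dimension. For polygonal faults in the plane, which are those produced by body-fitted meshes, the corners create an error of order $\e|\log\e|^{3/2}$, and we compute its leading constant in the energy norm. Finally, for smooth faults, the observed displacement and all its shape derivatives converge at the rate $\e$ for every square integrable slip, even when the exact solution has infinite energy.
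\end{abstract}

\maketitle
\hrule
\tableofcontents
\hrule
\bigskip

\section{Introduction}

\noindent In geophysics, a fault is commonly described as an open curve or surface across which the displacement of the ground has a prescribed jump, called the slip \cite{ABMH}. Its location can be sought by minimizing the mismatch between the predicted and measured displacements of the Earth's surface \cite{ABLM,Dap}. Each iteration of this process requires the solution of a problem with a discontinuous unknown, for which standard finite element solvers are not designed.

One remedy is due to Allaire, Bogosel and Godoy \cite{ABG}, and it was adapted to faults by Dapogny \cite{Dap}. The displacement on each side of the fault is extended to the whole domain through a soft material of stiffness $\e$, and the jump condition is penalized with the weight $1/\e$. Proposition E.1 of \cite{Dap} bounds the resulting error by
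\begin{equation}\label{eq.old}
\|u_{1,\e}-u_1\|_{H^1(D)}+\|u_{2,\e}-u_2\|_{H^1(D)}\le C\e^{1/2}\|g\|_{\calC^{1,\alpha}},
\end{equation}
for the conductivity equation and a smooth closed fault with slip $g$. We know of no better estimate for this model.

Taken separately, its two ingredients have a long history. Boundary penalization was analyzed by Babu\v ska \cite{Bab}, and its first-order accuracy for smooth solutions is classical, see \cite{BE}, and \cite{Mau} for an abstract treatment of penalty methods. Logarithmic terms appear in the analysis by Costabel and Dauge \cite{CD} of a condition penalized on only part of a boundary. Fukushima, Ji and Kang \cite{FJK} recently proved convergence results for conducting interfaces with small resistance. Soft materials are studied in \cite{ZS}. The approximation of shape gradients is considered in \cite{DK} for soft materials, and in \cite{Hla} for boundary penalization.

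The faults met in computations, however, have tips and corners, and their slips need not have finite energy. Moreover, a reconstruction algorithm uses the shape derivatives of the observations. The present article improves \eqref{eq.old} in three ways that address these features.
\begin{itemize}
\item For smooth faults, open or closed, Theorem \ref{th.smooth} replaces $\e^{1/2}$ by the optimal rate, which is strictly better for every $\alpha\in(0,1)$. It also gives the exact order of the error caused by the tips.
\item For polygonal faults in plane isotropic elasticity, Theorem \ref{th.poly} shows that the error in the energy norm equals
\[
\Big(\frac\kappa3\sum_k|b_k|^2\Big)^{1/2}\e|\log\e|^{3/2}+O(\e|\log\e|).
\]
Here $\kappa$ is an elastic constant, and $b_k$ is an explicit function of the directions of the edges and of the derivative of the slip at the $k$-th vertex.
\item For smooth faults in a homogeneous medium, Theorem \ref{th.shape} shows that the observations and their shape derivatives of all orders converge at the rate $\e$, for every slip in $L^2$. This includes slips that do not vanish at the tips, for which the left-hand side of \eqref{eq.old} is infinite. Such slips were found in \cite{ABLM} to give more accurate reconstructions.
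\end{itemize}
Once the soft material is eliminated, the first result follows from arguments that are familiar in regularization theory \cite{EHN}. The other two require a finer analysis, and they are the main contributions of this work.

The article proceeds as follows. Section \ref{sec.model} presents the exact and approximate models, and Section \ref{sec.red} reduces their comparison to an equation on the interface. Smooth and polygonal faults are treated in Sections \ref{sec.smooth} and \ref{sec.poly}. Section \ref{sec.shape} is concerned with shape derivatives, and Section \ref{sec.concl} lists some open questions. An appendix collects the auxiliary facts used in the proofs.

\section{The fault model and its approximation}\label{sec.model}

\noindent This section fixes the setting. Throughout, $0<\e\le1/2$, the constants $c,C>0$ do not depend on $\e$, and $x\asymp y$ means that $cy\le x\le Cy$.

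\subsection{Description of the exact model}

\noindent Let $D\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. It is clamped on a nonempty, relatively open part $\partial D_D$ of its boundary, and it is traction-free elsewhere. We assume that $D$ is the disjoint union of two Lipschitz open sets $\Omega_1,\Omega_2$ and of the interface
\[
S=D\cap\partial\Omega_1=D\cap\partial\Omega_2 .
\]
The unit normal $n$ to $S$ points into $\Omega_2$. The fault $\Gamma$ is a nonempty, relatively open subset of $S$, and slips are extended by $0$ from $\Gamma$ to $S$. Our standing assumptions are
\begin{equation}\label{eq.hyp}
\overline\Gamma\subset D,\qquad \overline S\cap\overline{\partial D_D}=\emptyset,\qquad \partial D\text{ is of class }\calC^2\text{ near }\overline S\cap\partial D.
\end{equation}
Thus $S$ may reach $\partial D$, and a closed fault $\Gamma=S\Subset D$ is allowed.

The Hooke tensor $A$ is bounded, symmetric and uniformly positive on symmetric matrices. Let $W$ be the space of fields whose restrictions belong to $H^1(\Omega_i)^d$, $i=1,2$, and which vanish on $\partial D_D$. The jump $[w]$ of $w\in W$ is its trace on $S$ from $\Omega_2$ minus its trace from $\Omega_1$. With $e(u)=\frac12(\nabla u+\nabla u^T)$, we set
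\[
a_i(u,v)=\int_{\Omega_i}Ae(u):e(v)\d x,\qquad a=a_1+a_2,
\]
\[
V=\{v\in W,\ [v]=0\}\subset H^1(D)^d,\qquad V_0=\{v\in V,\ v|_S=0\}.
\]
By Korn's inequality, $a$ is an inner product on $V$, equivalent to that of $H^1(D)^d$.

Let $X$ be the space of traces on $S$ of elements of $V$. For $\phi\in X$, let $H\phi\in V$ be the extension of $\phi$ that is $a$-orthogonal to $V_0$. We equip $X$ with the inner product $(\phi,\psi)_X=a(H\phi,H\psi)$. Since $V_0$ is stable under multiplication by $1_{\Omega_i}$, we have $a_i(H\phi,v)=0$ for $v\in V_0$. By \eqref{eq.hyp}, a field in $H^1(\Omega_i)^d$ can be extended to $D$ and cut off near $\partial D_D$ without changing its trace on $S$. Hence $X=H^{1/2}(S)^d$, and
\begin{equation}\label{eq.trace}
\|v|_S\|_X\le C\|v\|_{H^1(\Omega_i)},\qquad i=1,2.
\end{equation}
We set $Y=L^2(S)^d$ and use the dense embeddings $X\subset Y\subset X'$.

The displacement caused by a slip $g\in X$ is the unique solution $u=Ug\in W$ to
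\begin{equation}\label{eq.exact}
[u]=g,\qquad a(u,v)=0\quad\text{for all }v\in V.
\end{equation}
Its traction $t(g)=Ae(u)n\in X'$ is defined by $\langle t(g),v|_S\rangle=a_1(Ug,v)$ for $v\in V$. Since $Uh+1_{\Omega_1}Hh\in V$, we have
\begin{equation}\label{eq.sym}
\langle t(g),h\rangle=-a(Ug,Uh)=\langle t(h),g\rangle,\qquad g,h\in X.
\end{equation}
As in \cite{Dap}, $u_i\in V$ denotes the Dirichlet extension of $u|_{\Omega_i}$, that is, the image by $H$ of its trace on $S$.

\subsection{The approximate model}

\noindent Given $g\in Y$, the approximate model consists in finding $(u_{1,\e},u_{2,\e})\in V^2$ such that
\begin{equation}\label{eq.pen}
(a_1+\e a_2)(u_{1,\e},v_1)+(a_2+\e a_1)(u_{2,\e},v_2)
+\frac1\e\int_S(u_{2,\e}-u_{1,\e}-g)\cdot(v_2-v_1)\d s=0
\end{equation}
for all $(v_1,v_2)\in V^2$. For $g\in X$, we consider the error in \eqref{eq.old} and the error in the energy norm:
\[
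E_\e(g)=\sum_{i=1}^2\|u_{i,\e}-u_i\|_{H^1(D)},\qquad
\calE_\e(g)=\Big(\sum_{i=1}^2a_i(u_{i,\e}-u,u_{i,\e}-u)\Big)^{1/2}\le CE_\e(g).
\]

\begin{remark}
The conductivity equation is obtained by taking scalar functions and replacing $Ae(u):e(v)$ by $\gamma\nabla u\cdot\nabla v$. Sections \ref{sec.red}, \ref{sec.smooth} and \ref{sec.shape} then apply without change. For Section \ref{sec.poly}, see Remark \ref{rem.scalar}.
\end{remark}

\begin{remark}
The penalty in \eqref{eq.pen} acts on all of $S$, as in \cite[\S E.1]{Dap}. This cannot be avoided. If it acted on $\Gamma$ only, the energy bound would give $a_1(u_{1,\e},v)=-\e a_2(u_{1,\e},v)=O(\e^{1/2})$ for every $v\in V$ vanishing on $\Gamma$. Convergence to $u$ would then force $t(g)=0$ on $S\setminus\overline\Gamma$. By \eqref{eq.texp} below, this fails when $S$ is straight and $g$ vanishes exactly to first order at a tip.
\end{remark}

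\section{Reduction to an equation on the interface}\label{sec.red}

\noindent In this section, we separate the effect of the penalty from that of the soft material. Define the operators $T_1,T_2$ on $X$ by $(T_i\phi,\psi)_X=a_i(H\phi,H\psi)$. They are self-adjoint and nonnegative, and they commute because $T_1+T_2=\I$. Setting $P=T_1T_2$ and $Q=T_1-T_2$, we have
\begin{equation}\label{eq.PQ}
0\le P\le\tfrac14\I,\qquad \|Q\|\le1,\qquad Q^2+4P=\I.
\end{equation}
The operator $Q$ is that of Poincar\'e's variational problem, see \cite{KPS}. Testing \eqref{eq.exact} with elements of $V_0$ and of $HX$, one checks that
\begin{equation}\label{eq.ui}
u_1=-HT_2g,\qquad u_2=HT_1g,\qquad \langle t(g),\psi\rangle=-(Pg,\psi)_X.
\end{equation}
In particular, $a(Ug,Ug)=(Pg,g)_X$ and $\|t(g)\|_{X'}\le\|g\|_X$.

\begin{lemma}\label{lem.res}
Every $w\in W$ satisfies
\begin{equation}\label{eq.korn}
\|w\|_{H^1(\Omega_1)}^2+\|w\|_{H^1(\Omega_2)}^2\le C\big(a(w,w)+\|[w]\|_Y^2\big).
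\end{equation}
Moreover, let $B\ge P$ be a bounded self-adjoint operator on $X$, and let $f_1\in X'$, $f_2\in Y$. The problem
\[
\e^{-1}(z,\psi)_Y+(Bz,\psi)_X=\langle f_1,\psi\rangle+(f_2,\psi)_Y\quad\text{for all }\psi\in X
\]
has a unique solution $z\in X$, and $\|z\|_X\le C(\|f_1\|_{X'}+\e^{1/2}\|f_2\|_Y)$, with $C$ independent of $B$.
\end{lemma}
\begin{proof}
Korn's second inequality on $\Omega_1$ and $\Omega_2$ gives \eqref{eq.korn} with the extra term $\|w\|_{L^2(D)}^2$ on the right. The usual compactness argument removes this term, since $[w]=0$ and $a(w,w)=0$ imply $w=0$. Taking $w=Uz$ and using \eqref{eq.trace}, we get $\|z\|_X^2\le C((Pz,z)_X+\|z\|_Y^2)$. Therefore
\[
\e^{-1}\|z\|_Y^2+(Bz,z)_X\ge c\big(\|z\|_X^2+\e^{-1}\|z\|_Y^2\big),
\]
and the Lax--Milgram lemma concludes the proof.
\end{proof}

For $g\in X$, let $r_\e\in X$ be the solution to
\begin{equation}\label{eq.r}
\e^{-1}(r_\e,\psi)_Y+(Pr_\e,\psi)_X=\langle t(g),\psi\rangle\quad\text{for all }\psi\in X.
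\end{equation}
Equivalently, $t(g+r_\e)=r_\e/\e$.

\begin{proposition}\label{prop.red}
The following estimates hold, with constants independent of $g\in X$:
\begin{equation}\label{eq.red}
E_\e(g)\asymp\|r_\e\|_X+\e\|g\|_X,\qquad
\big|\calE_\e(g)-(Pr_\e,r_\e)_X^{1/2}\big|\le C\e\|g\|_X.
\end{equation}
Furthermore, for all $\phi_0,\phi\in X$ such that $t(\phi)\in Y$,
\begin{equation}\label{eq.approx}
\|r_\e-\e\phi\|_X\le C\Big(\|t(g)-\phi_0-\phi\|_{X'}+\e\|\phi_0\|_X+\e^{3/2}\|t(\phi)\|_Y\Big).
\end{equation}
\end{proposition}
\begin{proof}
\textit{Step 1: We express the solution to \eqref{eq.pen} in terms of its jump.}

Test functions in $V_0$ that vanish on one side of $S$ show that $u_{i,\e}=H\phi_i$ for some $\phi_i\in X$. Set $j=\phi_2-\phi_1$ and $\eta=\e/(1+\e)$. The choice $v_1=v_2=H\psi$ gives $(T_1+\e T_2)\phi_1+(T_2+\e T_1)\phi_2=0$, whence
\[
\phi_1=-(T_2+\eta Q)j,\qquad\phi_2=(T_1-\eta Q)j.
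\]
The choice $v_1=H\psi$, $v_2=0$ then yields
\begin{equation}\label{eq.j}
\e^{-1}(j-g,\psi)_Y+(P_\e j,\psi)_X=0,
\end{equation}
where
\[
P_\e=\frac{(T_1+\e T_2)(T_2+\e T_1)}{1+\e}=P+\eta\big(\I-(3-\e)P\big).
\]
Note that $0\le P_\e-P\le\e\I$. By \eqref{eq.ui}, we have $u_{i,\e}-u_i=H\rho_i$, with
\begin{equation}\label{eq.rho}
\rho_1=-T_2(j-g)-\eta Qj,\qquad \rho_2=T_1(j-g)-\eta Qj.
\end{equation}

\noindent\textit{Step 2: We prove the upper bounds in \eqref{eq.red}.}

Lemma \ref{lem.res}, applied to $j-g$ with $B=P_\e$, gives $\|j\|_X\le C\|g\|_X$. The function $z=j-g-r_\e$ satisfies
\[
\e^{-1}(z,\psi)_Y+(Pz,\psi)_X=-((P_\e-P)j,\psi)_X,
\]
so that $\|z\|_X\le C\e\|g\|_X$. Thus $(\rho_1,\rho_2)$ differs from $(-T_2r_\e,T_1r_\e)$ by at most $C\e\|g\|_X$. The latter pair consists of the two traces of $Ur_\e$. This proves the upper bound for $E_\e(g)$ and the estimate for $\calE_\e(g)$.
\medskip

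\noindent\textit{Step 3: We show that the two sources of error cannot cancel each other.}

By \eqref{eq.rho}, $j-g=\rho_2-\rho_1$ and $\eta Qj=-T_1\rho_1-T_2\rho_2$. Hence
\[
\|j-g\|_X+\e\|Qj\|_X\le CE_\e(g).
\]
The operators $0\le P\le P_\e$ commute, so \eqref{eq.j} gives $\e\|Pj\|_X\le\e\|P_\e j\|_X\le C\|j-g\|_X$. The identity $j=Q^2j+4Pj$ now implies $\e\|j\|_X\le CE_\e(g)$. The same bound follows for $\e\|g\|_X$, and then for $\|r_\e\|_X\le\|j-g\|_X+\|z\|_X$.
\medskip

\noindent\textit{Step 4: We prove \eqref{eq.approx}.}

The function $r_\e-\e\phi_0-\e\phi$ solves the problem of Lemma \ref{lem.res} with $B=P$, $f_1=t(g)-\phi_0-\phi+\e t(\phi_0)$ and $f_2=\e t(\phi)$. The estimate follows.
\end{proof}

\section{The optimal rate for smooth faults}\label{sec.smooth}

\noindent We call the interface \emph{smooth} if $S=D\cap\widehat S$, where $\widehat S$ is a compact oriented $\calC^\infty$ hypersurface without boundary, whose unit normal extends $n$. Slips are extended by $0$ to $\widehat S$. For $\nu>0$, we set
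\[
R_\nu(\e)=\begin{cases}\e^\nu&\text{if }\nu<1,\\ \e|\log\e|^{1/2}&\text{if }\nu=1,\\ \e&\text{if }\nu>1.\end{cases}
\]

\begin{theorem}\label{th.smooth}
Assume that the interface is smooth and that $A$ is Lipschitz.
\begin{enumerate}
\item[(i)] Let $0<\alpha<1$. Every $g\in\calC^{1,\alpha}(\widehat S)^d$ supported in $\overline\Gamma$ satisfies
\[
E_\e(g)\le CR_{1/2+\alpha}(\e)\|g\|_{\calC^{1,\alpha}}.
\]
There is one such slip for which $E_\e(g)\ge cR_{1/2+\alpha}(\e)$ for all $\e$.
\item[(ii)] Let $d=2$, let $\Gamma$ be an arc with two distinct tips, and let $\beta>0$. Assume that $g$ is smooth in $\Gamma$ and has the form $s^\beta G(s)$ near each tip, where $s$ is the arc length from the tip, $G$ is smooth up to $0$ and $G(0)\ne0$. Then $E_\e(g)\asymp R_\beta(\e)$.
\end{enumerate}
\end{theorem}

For instance, the slip profile used in \cite[\S5.4]{Dap} vanishes linearly at the ends of its support. On a smooth curve, its error is exactly of order $\e|\log\e|^{1/2}$.

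\begin{proof}
For $g\in X$ supported in $\overline\Gamma$, we introduce Peetre's $K$-functional
\[
\omega(\e,g)=\inf_{h\in H^{3/2}(\widehat S)^d}\Big(\|g-h\|_{H^{1/2}(\widehat S)}+\e\|h\|_{H^{3/2}(\widehat S)}\Big)\ge c\e\|g\|_X.
\]

\noindent\textit{Step 1: We prove that $E_\e(g)\asymp\omega(\e,g)$.}

Fix $\chi\in\calC_c^\infty(D)$ equal to $1$ near $\overline\Gamma$, and let $h\in H^{3/2}(\widehat S)^d$. By Appendix \ref{app.reg}, $U(\chi h)$ is $H^2$ on each side of $S$ near every point of $S$. It is also $H^2$ near $\overline S\cap\partial D$, where it has no jump and satisfies a homogeneous Neumann condition. Green's formula then gives $\|t(\chi h)\|_X\le C\|h\|_{H^{3/2}}$. We apply \eqref{eq.approx} with $\phi=0$ and $\phi_0=t(\chi h)$. Since $g=\chi g$, this gives
\[
\|r_\e\|_X\le C\big(\|\chi(g-h)\|_X+\e\|h\|_{H^{3/2}}\big).
\]
Hence $E_\e(g)\le C\omega(\e,g)$ by \eqref{eq.red}.

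Conversely, $U(g+r_\e)$ has traction $r_\e/\e\in X$ on $S$. Neumann regularity on each side of $S$ yields
\[
\|\chi(g+r_\e)\|_{H^{3/2}}\le C\big(\e^{-1}\|r_\e\|_X+\|g+r_\e\|_X\big).
\]
The choice $h=\chi(g+r_\e)$ gives $\omega(\e,g)\le C(\|r_\e\|_X+\e\|g\|_X)\le CE_\e(g)$.
\medskip

\noindent\textit{Step 2: We evaluate $\omega(\e,g)$.}

A partition of unity and local charts decompose $g$ into finitely many compactly supported functions $g_k$ on $\R^{d-1}$. The decomposition and the reassembly are bounded in both $H^{1/2}$ and $H^{3/2}$. Minimizing frequency by frequency, we obtain
\[
\omega(\e,g)^2\asymp\e^2\|g\|_Y^2+\sum_{l\ge0}\min(1,4^l\e^2)\,\gamma_l^2,\qquad
\gamma_l^2=2^l\sum_k\int_{2^l\le|\xi|<2^{l+1}}|\widehat{g_k}|^2\d\xi .
\]
Also, $\sum_{l\ge0}\min(1,4^l\e^2)4^{-l\nu}\asymp R_\nu(\e)^2$. It remains to compare $\gamma_l$ with $2^{-l\nu}$.

In case (i), we have $\|\nabla g_k(\cdot+y)-\nabla g_k\|_{L^2}\le C|y|^\alpha\|g\|_{\calC^{1,\alpha}}$. Plancherel's identity and an average over $|y|\le2^{-l}$ give $\gamma_l\le C2^{-l(1/2+\alpha)}\|g\|_{\calC^{1,\alpha}}$, which proves the upper bound.

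For the lower bound, take a nonzero smooth vector function $\psi$ with small support in a chart inside $\Gamma$. Choose the partition of unity so that one of its members equals $1$ on this support. The Weierstrass-type function
\[
g(y)=\psi(y)\sum_{l\ge1}2^{-l(1+\alpha)}\cos(3\cdot2^{l-1}y_1)
\]
is of class $\calC^{1,\alpha}$. Its $l$-th frequency lies in the middle of the $l$-th dyadic shell, and the others are at distance at least $2^{l-2}$ from that shell. Since $\widehat\psi$ decays rapidly, $\gamma_l\ge c2^{-l(1/2+\alpha)}$ for large $l$. This proves (i).

In case (ii), choose the partition so that each $g_k$ is either smooth, or of the form $s_+^\beta\psi(s)$ with $\psi\in\calC_c^\infty(\R)^2$ and $\psi(0)\ne0$. The modulus of the Fourier transform of the latter function is equivalent to a positive multiple of $|\xi|^{-1-\beta}$ at infinity. Thus $\gamma_l\asymp2^{-l\beta}$ for large $l$. In particular $g\in X$, and (ii) follows.
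\end{proof}

\section{The leading term of the error for polygonal faults}\label{sec.poly}

\noindent A fault made of the edges of a mesh is a polygonal line. This section computes the effect of its corners on the error.

\subsection{Statement of the result}

\noindent Let $d=2$ and $Ae=2\mu e+\lambda\operatorname{tr}(e)\I$, with constants $\mu>0$ and $\lambda+\mu>0$. We write $z^\perp=(-z_2,z_1)$ and $\hat z=z/|z|$. The stress of a point dislocation with Burgers vector $b$ is \cite[Chap.~3]{HL}
\begin{equation}\label{eq.Sigma}
\Sigma(z)[b]=\frac{\kappa}{|z|}\Big((b\cdot\hat z^\perp)\I+(b\cdot\hat z)\big(\hat z\otimes\hat z^\perp+\hat z^\perp\otimes\hat z\big)\Big),
\qquad\kappa=\frac{\mu(\lambda+\mu)}{\pi(\lambda+2\mu)}.
\end{equation}
It is odd and homogeneous of degree $-1$ in $z$.

We assume that $\overline S$ is a simple polygonal line, which is either closed and contained in $D$, or meets $\partial D$ exactly at its two ends. Its unit tangent $\tau$ satisfies $n=\tau^\perp$, and a prime denotes the derivative with respect to arc length. The slip $g$ is continuous on $S$, supported in $\overline\Gamma$, and $\calC^\infty$ on each closed edge. Let $x_1,\dots,x_N$ be the vertices lying in $D$. Flat angles are allowed, so the tips of the fault can be counted among them. The subscripts $-$ and $+$ refer to the limits along the incoming and outgoing edges at $x_k$, and we set
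\[
Z_k=\Sigma(\tau_+)[g'_+]-\Sigma(\tau_-)[g'_-],\qquad b_k=Z_k(n_+-n_-).
\]

\begin{theorem}\label{th.poly}
As $\e\to0$, we have $E_\e(g)=O(\e|\log\e|^{3/2})$, and
\[
\calE_\e(g)=\Big(\frac\kappa3\sum_{k=1}^N|b_k|^2\Big)^{1/2}\e|\log\e|^{3/2}+O(\e|\log\e|).
\]
In particular, $E_\e(g)\asymp\e|\log\e|^{3/2}$ as soon as one of the vectors $b_k$ is nonzero.
\end{theorem}

\begin{remark}
Suppose that $g'$ is continuous at $x_k$, as happens when the slip is a smooth function of the arc length. Choose a direct orthonormal frame in which $\tau_\pm=(\cos\frac\vartheta2,\pm\sin\frac\vartheta2)$, where $\vartheta\in(-\pi,\pi)$ is the turning angle. If $g'(x_k)=(g_1',g_2')$ in this frame, then \eqref{eq.Sigma} gives
\[
b_k=2\kappa(1-\cos\vartheta)\Big((2+\cos\vartheta)\,g_1',\ -\cos\vartheta\,g_2'\Big).
\]
So $b_k\ne0$ whenever $g'(x_k)\ne0$ and $\vartheta\notin\{0,\pm\pi/2\}$.
\end{remark}

\subsection{A representation formula for the traction}

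\noindent Let $\Phi(z)=\kappa(\log|z|\,\I-\hat z\otimes\hat z)$. Differentiation along $\hat z$ and $\hat z^\perp$ shows that
\begin{equation}\label{eq.Phi}
(y\cdot\nabla)\Phi(z)\,b=\Sigma(z)[b]\,y^\perp\qquad\text{for all }y\in\R^2.
\end{equation}
The next lemma is a version of the classical description of a fault as a distribution of dislocations \cite{HL}.

\begin{lemma}\label{lem.rep}
Let $h\in H^1(S)^2$ be supported in a fixed compact subset of $S$, and set $\Psi(x)=\int_S\Phi(x-y)h'(y)\d s(y)$. Then $t(h)\in Y$, $\|t(h)\|_Y\le C\|h\|_{H^1(S)}$, and
\begin{equation}\label{eq.rep}
t(h)=-\Psi'+\sigma_hn,\qquad \Psi'(x)=\pv\int_S\Sigma(x-y)[h'(y)]\,n(x)\d s(y).
\end{equation}
The matrix field $\sigma_h$ is smooth in $D$. On each compact subset of $D$, it is bounded by $C(\|h\|_X+\|h'\|_{L^1(S)})$.
\end{lemma}
\begin{proof}
Let $G(z)[b]$ be the gradient, for $z\neq0$, of the multivalued field
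\[
\frac1{2\pi}\Big(\arg(z)\,b-\frac{\mu}{\lambda+2\mu}\log|z|\,b^\perp+\frac{\lambda+\mu}{\lambda+2\mu}(b^\perp\cdot\hat z)\hat z\Big).
\]
Its row-wise curl is $b\delta_0$. The associated stress is $\Sigma(z)[b]$, which is divergence-free in $\mathcal D'(\R^2)$ by \eqref{eq.Phi}. The piecewise gradient $\nabla Uh$ also has divergence-free stress, and its curl is the measure $-h'\d s$. Hence
\[
\nabla Uh+\int_SG(\cdot-y)[h'(y)]\d s(y)
\]
is, locally in $D$, the gradient of a solution to the homogeneous Lam\'e system. Its $L^1(D)$ norm is at most $C(\|h\|_X+\|h'\|_{L^1})$. By interior regularity, its stress $\sigma_h$ has the stated properties.

The function $\Psi$ is continuous and belongs to $W^{1,1}(D)^2$. By \eqref{eq.Phi}, the columns of $Ae(Uh)-\sigma_h$ are $\partial_2\Psi$ and $-\partial_1\Psi$. For $v\in\calC_c^\infty(D)^2$, integration by parts in $\Omega_1$ gives
\[
a_1(Uh,v)=\int_S(\Psi\cdot v'+\sigma_hn\cdot v)\d s.
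\]
Differentiating $\Psi$ along an open edge gives the second formula in \eqref{eq.rep}. The contribution of that edge is a multiple of a Hilbert transform. That of an adjacent edge has a kernel bounded by $C/(|s|+|s'|)$, where $s,s'$ are measured from the common vertex. The other kernels are bounded. All these operators are bounded on $L^2$. Since $\Psi$ is continuous at the vertices, we conclude that $\Psi|_S\in H^1(S)^2$ and $\|\Psi'\|_Y\le C\|h'\|_Y$.

Finally, $Uh$ is $H^2$ near $\overline S\cap\partial D$ by Appendix \ref{app.reg}. There, $t(h)$ is an $H^{1/2}$ function with norm at most $C\|h\|_X$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th.poly}}

\noindent We set $L=|\log\e|$. In this proof, constants may depend on $g$.
\medskip

\noindent\textit{Step 1: We expand the traction near a vertex.}

Place the origin at $x_k$, and parametrize the two adjacent edges by $x(s)=s\tau_\pm$ for $\pm s>0$. We claim that, for small $s\neq0$,
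\begin{equation}\label{eq.texp}
t(g)(s)=Z_kn_\pm\log\frac1{|s|}+O(1)\quad(\pm s>0),\qquad |t(g)'(s)|\le\frac C{|s|}.
\end{equation}
In \eqref{eq.rep}, the field $\sigma_g$ and the edges not containing $x_k$ give terms that are smooth up to $s=0$ on either side. The outgoing edge, of length $\ell$, contributes $-I_+(s)n_\pm$, where
\[
I_+(s)=\pv\int_0^\ell\Sigma(x(s)-y\tau_+)[g'(y)]\d y.
\]
For $s>0$, the kernel equals $\Sigma(\tau_+)/(s-y)$, and
\[
\pv\int_0^\ell\frac{g'(y)}{s-y}\d y=g'(s)\log\frac s{\ell-s}+\int_0^\ell\frac{g'(y)-g'(s)}{s-y}\d y,
\]
where the last term is smooth up to $s=0$. For $s<0$, we have $|x(s)-y\tau_+|\ge c(|s|+y)$. The range $y<2|s|$ therefore contributes $O(1)$. For $y>2|s|$, the kernel equals $-\Sigma(\tau_+)/y+O(|s|/y^2)$. Moreover, its derivative in $s$ is $O((|s|+y)^{-2})$ for all $y$. For both signs of $s$, we obtain
\[
I_+(s)=\Sigma(\tau_+)[g'_+]\log|s|+O(1),\qquad |I_+'(s)|\le C/|s|.
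\]
In the same way, the incoming edge gives $I_-(s)=-\Sigma(\tau_-)[g'_-]\log|s|+O(1)$ and $|I_-'(s)|\le C/|s|$. This proves \eqref{eq.texp}.

Fix an even function $\chi\in\calC_c^\infty(-1,1)$ that equals $1$ near $0$ and has small support. Let $\Lambda(s)=\operatorname{sgn}(s)\log(1/|s|)$. By \eqref{eq.texp},
\[
t(g)=t_0+\sum_k\chi\Big(\frac12b_k\Lambda+w_k\Big),\qquad |w_k'(s)|\le\frac C{|s|},\qquad|w_k(s)-w_k(-s)|\le C.
\]
Here the $k$-th term is a function of the signed arc length from $x_k$, and these terms have disjoint supports. The remainder $t_0$ belongs to $X$: it vanishes near the vertices, it is smooth inside the edges, and it is $H^{1/2}$ near $\partial D$.
\medskip

\noindent\textit{Step 2: We identify the main part of $r_\e$.}

Let $\e$ be so small that $\chi=1$ on $[-\e,\e]$. Define $\Lambda_\e$ and $w_{k,\e}$ by replacing $\Lambda$ and $w_k$ on $[-\e,\e]$ with the affine functions that have the same values at $\pm\e$. Set
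\[
\phi_0=t_0+\sum_k\chi w_{k,\e},\qquad\phi=\frac12\sum_kb_k\chi\Lambda_\e .
\]
For functions supported near a vertex, the norms of $X$ and $X'$ are controlled by those of $H^{1/2}(\R)$ and $H^{-1/2}(\R)$ in the variable $s$. We may thus use Lemma \ref{lem.sob}. We have
\[
|w_{k,\e}'(s)|\le \frac C{\max(|s|,\e)},\qquad |w_{k,\e}(s)-w_{k,\e}(-s)|\le C\min\Big(1,\frac{|s|}\e\Big),
\]
and $\Lambda_\e(s)=Ls/\e$ on $[-\e,\e]$. Lemma \ref{lem.sob}(i) and Lemma \ref{lem.rep} give
\[
\|\phi_0\|_X\le CL^{1/2},\qquad\|\phi\|_X\le CL^{3/2},\qquad\|t(\phi)\|_Y\le C\|\phi\|_{H^1(S)}\le C\e^{-1/2}L.
\]
The differences $w_k-w_{k,\e}$ and $\Lambda-\Lambda_\e$ are supported in $[-\e,\e]$. The first is bounded by $C(1+\log(\e/|s|))$, so its $L^2$ norm is $O(\e^{1/2})$. The second is odd, and its $L^2$ norm is $O(\e^{1/2}L)$. Lemma \ref{lem.sob}(ii) yields $\|t(g)-\phi_0-\phi\|_{X'}\le C\e L$.

We deduce from \eqref{eq.approx} that $\|r_\e-\e\phi\|_X\le C\e L$. By \eqref{eq.red}, it follows that $E_\e(g)\le C\e L^{3/2}$ and
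\begin{equation}\label{eq.main}
\calE_\e(g)=\e(P\phi,\phi)_X^{1/2}+O(\e L).
\end{equation}

\noindent\textit{Step 3: We calculate the energy of the slip $\phi$.}

We have $\|\phi\|_{L^1}\le C$, $\|\phi'\|_{L^1}\le CL$, and $|s\phi'(s)|\le CL$ near each vertex. By \eqref{eq.ui} and Lemma \ref{lem.rep},
\[
(P\phi,\phi)_X=-\int_S\int_S\Phi(x-y)\phi'(y)\cdot\phi'(x)\d s(y)\d s(x)+O(L^{3/2}).
\]
A bounded modification of the kernel changes this integral by $O(L^2)$. We may therefore discard the interactions between different vertices. Near a given vertex, $|x(s)-x(s')|\asymp|s-s'|$, so we may replace $\Phi$ with $\kappa\log|s-s'|\,\I$. Next, the substitution $s'=ys$ gives
\[
\int\Big|\log\frac{|s-s'|}{\max(|s|,|s'|)}\Big|\,|\phi'(s')|\d s'
\le CL\int_\R\Big|\log\frac{|1-y|}{\max(1,|y|)}\Big|\frac{\d y}{|y|}\le CL.
\]
So $\log|s-s'|$ can in turn be replaced with $\log\max(|s|,|s'|)$, again at the cost $O(L^2)$. For $s,s'\in(-1,1)$,
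\[
-\log\max(|s|,|s'|)=\int_0^11_{\{|s|<\rho\}}1_{\{|s'|<\rho\}}\frac{\d\rho}\rho .
\]
The integral over $(-\rho,\rho)$ of the derivative of the $k$-th term of $\phi$ is $b_k\chi(\rho)\Lambda_\e(\rho)$. Fubini's theorem thus gives
\[
(P\phi,\phi)_X=\kappa\sum_k|b_k|^2\int_0^1\chi(\rho)^2\Lambda_\e(\rho)^2\frac{\d\rho}\rho+O(L^2)=\frac\kappa3\sum_k|b_k|^2L^3+O(L^2).
\]
Together with \eqref{eq.main}, this proves the theorem. \qed

\begin{remark}\label{rem.scalar}
For a constant conductivity $\gamma$, the same proof applies with $\kappa=\gamma/(2\pi)$, $\Sigma(z)[b]=\kappa b\hat z^\perp/|z|$ and $\Phi(z)=\kappa\log|z|$. One finds $b_k=\kappa(1-\cos\vartheta)(g'_++g'_-)$.
\end{remark}

\section{Application in shape optimization}\label{sec.shape}

\noindent We now turn to the quantities used in the reconstruction of a fault. They converge at the full rate $\e$, with no smoothness assumption on the slip.

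\subsection{Consistency of the observations and of their shape derivatives}

\noindent In this section, the interface is smooth and $A$ is constant, possibly anisotropic. The displacement is observed on a relatively open set $\Gobs\subset\partial D$ such that $\overline{\Gobs}\cap\overline{\Omega_1}=\emptyset$. Let $\Theta$ be the Banach space of $\calC^3$ vector fields supported in a fixed compact subset of $D$.

For small $\theta\in\Theta$, we move $\Omega_1$, $\Omega_2$, $S$ and $\Gamma$ by $\Id+\theta$. Given $g\in L^2(\Gamma)^d$, we solve \eqref{eq.pen} in the new configuration, with the slip $g\circ(\Id+\theta)^{-1}$, and we set
\[
M_\e(\theta)g=u_{2,\e}|_{\Gobs}.
\]
The exact observation $M_0(\theta)g$ is defined likewise from \eqref{eq.exact}. For $g\notin X$, it is defined by continuity in $L^2(S)^d$, as justified in Step 2 below. This is the solution by duality, in the spirit of \cite{ABMH}.

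\begin{theorem}\label{th.shape}
The mappings $M_\e$ and $M_0$, with values in $\mathcal L(L^2(\Gamma)^d;L^2(\Gobs)^d)$, are analytic in a ball of $\Theta$ centered at $0$ and independent of $\e$. Their Fr\'echet derivatives satisfy
\[
\|M_\e^{(k)}(0)-M_0^{(k)}(0)\|\le C^{k+1}k!\,\e\qquad\text{for all }k\ge0,
\]
where $C$ depends on neither $k$ nor $\e$.
\end{theorem}
\begin{proof}
We use complex deformations, as in the theory of shape holomorphy, see e.g.\ \cite{CSZ}. It suffices to extend $M_\e$ and $M_0$ holomorphically to a fixed ball of the complexification of $\Theta$, and to prove there that
\begin{equation}\label{eq.unif}
\|M_\e(\theta)-M_0(\theta)\|\le C\e .
\end{equation}
Cauchy's estimates then give the theorem. All forms are extended bilinearly to complex fields, and all constants below are uniform in $\theta$.
\medskip

\noindent\textit{Step 1: We transport the problems to the reference configuration.}

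Let $F=\I+\nabla\theta$. A change of variables replaces $a_i$ with
\[
a_i^\theta(u,v)=\int_{\Omega_i}\det(F)\,A\operatorname{sym}(\nabla uF^{-1}):\operatorname{sym}(\nabla vF^{-1})\d x=:\int_{\Omega_i}B\nabla u:\nabla v\d x .
\]
It replaces $\d s$ with $m\d s$, where $m=(\nu\cdot\nu)^{1/2}$ and $\nu=\det(F)F^{-T}n$. For small complex $\theta$, the coefficients $B$ and $m$ are holomorphic in $\theta$ with values in $\calC^2$, and the forms $a_i^\theta$ are symmetric.

Let $\calA^\theta$ be the transported bilinear form of \eqref{eq.pen}. For $v=(v_1,v_2)\in V^2$, set
\[
\calN(v)^2=\sum_{i=1}^2\Big(\|v_i\|_{H^1(\Omega_i)}^2+\e\|v_i\|_{H^1(D)}^2\Big)+\frac1\e\|v_2-v_1\|_Y^2 .
\]
By \eqref{eq.korn} and Korn's inequality on $V$, we have $\calA^0(v,\bar v)\asymp\calN(v)^2$. Moreover,
\[
|(\calA^\theta-\calA^0)(v,w)|\le C\|\theta\|\,\calN(v)\calN(w).
\]
Hence $\operatorname{Re}\calA^\theta(v,\bar v)\ge c\calN(v)^2$ in a ball independent of $\e$, and $M_\e$ is holomorphic there.

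After shrinking the ball, $a^\theta=a_1^\theta+a_2^\theta$ is uniformly coercive on $V$, and Appendix \ref{app.reg} applies uniformly to $B$. From now on, $U$, $H$ and $t$ denote the operators of Section \ref{sec.model} built from $a^\theta$, while the norms are unchanged. These operators are holomorphic in $\theta$ and uniformly bounded, and \eqref{eq.sym} still holds.
\medskip

\noindent\textit{Step 2: We establish a reciprocity formula.}

For $f\in L^2(\Gobs)^d$ and $f_0\in L^2(D)^d$, let $p\in V$ solve
\[
a^\theta(p,v)=\int_{\Gobs}f\cdot v\d s+\int_Df_0\cdot v\d x\qquad\text{for all }v\in V.
\]
This field is $H^2$ near $\overline S$. Write its conormal derivative on $S$ as $(B\nabla p)n=mq$. Then $\|q\|_X\le C(\|f\|_{L^2}+\|f_0\|_{L^2})$. We take $v=Uh+1_{\Omega_1}Hh$ for $h\in X$, use $a^\theta(p,Uh)=0$, and apply Green's formula in $\Omega_1$. This gives
\begin{equation}\label{eq.recip}
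\int_{\Gobs}f\cdot Uh\d s+\int_Df_0\cdot Uh\d x=\int_Sm\,q\cdot h\d s .
\end{equation}
Consequently,
\begin{equation}\label{eq.weak}
\|Uh\|_{L^2(\Gobs)}+\|Uh\|_{L^2(D)}\le C\|h\|_Y.
\end{equation}
The observation of $Uh$ and the formula \eqref{eq.recip} thus extend to $h\in Y$. The resulting operators are uniformly bounded, and they are holomorphic when applied to elements of the dense subspace $X$. So $M_0$ is holomorphic.
\medskip

\noindent\textit{Step 3: We bound the approximate solution.}

Let $\|g\|_{L^2(\Gamma)}\le1$. Let $u_\e=(u_{1,\e},u_{2,\e})$ be the transported solution, and set $j=(u_{2,\e}-u_{1,\e})|_S$. Coercivity gives $\calN(u_\e)\le C\e^{-1/2}$. As in Section \ref{sec.red}, $u_{i,\e}$ is the image by $H$ of its trace. Using \eqref{eq.trace}, we obtain
\begin{equation}\label{eq.apriori}
\|j\|_Y\le C,\qquad\|u_{i,\e}\|_{H^1(D)}\le C\e^{-1/2},\qquad u_{2,\e}-u_{1,\e}=Hj.
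\end{equation}
Consider the field equal to $u_{1,\e}+\e u_{2,\e}$ in $\Omega_1$ and to $u_{2,\e}+\e u_{1,\e}$ in $\Omega_2$. Its jump is $(1-\e)j$, and test functions $v_1=v_2$ show that it is $a^\theta$-orthogonal to $V$. Therefore
\begin{equation}\label{eq.key}
u_{1,\e}+\e u_{2,\e}=(1-\e)Uj\ \text{ in }\Omega_1,\qquad u_{2,\e}+\e u_{1,\e}=(1-\e)Uj\ \text{ in }\Omega_2.
\end{equation}
Combining \eqref{eq.weak}, \eqref{eq.apriori} and \eqref{eq.key}, we get
\begin{equation}\label{eq.L2}
\|u_{i,\e}\|^2_{L^2(\Omega_i)}+\e\|u_{i,\e}\|^2_{L^2(D)}\le C.
\end{equation}

Fix a real function $\chi\in\calC_c^\infty(D)$ equal to $1$ near $\overline\Gamma$, and let $\zeta=1-\chi$. Since $\zeta g=0$, we have $\calA^\theta(u_\e,\zeta^2\bar u_\e)=0$. The surface terms of this quantity and of $\calA^\theta(\zeta u_\e,\zeta\bar u_\e)$ coincide. Their volume terms are compared through the identity
\[
B\nabla(\zeta v):\nabla(\zeta\bar v)-B\nabla v:\nabla(\zeta^2\bar v)
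=B(v\otimes\nabla\zeta):\nabla(\zeta\bar v)-B\big(\nabla(\zeta v)-v\otimes\nabla\zeta\big):(\bar v\otimes\nabla\zeta).
\]
With \eqref{eq.L2}, this yields $\calN(\zeta u_\e)^2\le C\calN(\zeta u_\e)+C$. Hence $\|\zeta j\|_X\le C$ by \eqref{eq.trace}. Writing $j=\chi j+\zeta j$, we conclude that
\begin{equation}\label{eq.pair}
|\langle\xi,j\rangle|\le C\big(\|\chi\xi\|_Y+\|\xi\|_{X'}\big)\qquad\text{for all }\xi\in X'\text{ such that }\chi\xi\in Y.
\end{equation}

\noindent\textit{Step 4: We estimate the error by duality.}

Take $f_0=0$ and $\|f\|_{L^2(\Gobs)}\le1$ in Step 2. Define $\xi_1,\xi_2\in X'$ by
\[
\xi_1=t(q),\qquad\langle\xi_2,h\rangle=\int_{\Gobs}f\cdot Hh\d s .
\]
Both are bounded in $X'$, and we claim that $\|\chi\xi_1\|_Y+\|\chi\xi_2\|_Y\le C$.

For $\xi_1$, note that $p$ is bounded in $H^3_{\mathrm{loc}}(D)$, so $q$ is bounded in $H^{3/2}_{\mathrm{loc}}(S)$. Hence $Uq$ is bounded in $H^2$ on each side of $S$ near the support of $\chi$, and the claim follows.

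For $\xi_2$, let $p_0\in V_0$ satisfy $a^\theta(p_0,v)=\int_{\Gobs}f\cdot v\d s$ for all $v\in V_0$. If $v\in V$ has compact support in $D$, the test function $v-H(v|_S)$ gives $\langle\xi_2,v|_S\rangle=-a^\theta(p_0,v)$. The field $p_0$ vanishes on $S$ and solves the homogeneous system on both sides. It is therefore bounded in $H^2$ on each side near the support of $\chi$, and Green's formula proves the claim.

By \eqref{eq.pair}, both $\langle\xi_1,j\rangle$ and $\langle\xi_2,j\rangle$ are bounded. We now test the approximate problem with $(Hq,0)$, and use \eqref{eq.key}, \eqref{eq.sym} and \eqref{eq.apriori}:
\begin{align*}
\frac1\e\int_Sm\,q\cdot(j-g)\d s&=(a_1^\theta+\e a_2^\theta)(u_{1,\e},Hq)\\
&=(1-\e)\langle\xi_1,j\rangle-\e a_1^\theta(u_{2,\e},Hq)+\e a_2^\theta(u_{1,\e},Hq)=O(1).
\end{align*}
Finally, \eqref{eq.apriori} and \eqref{eq.key} give $u_{2,\e}=Uj+\eta(Hj-2Uj)$ in $\Omega_2$, with $\eta=\e/(1+\e)$. By \eqref{eq.recip},
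\[
\int_{\Gobs}f\cdot\big(M_\e(\theta)g-M_0(\theta)g\big)\d s
=\int_Sm\,q\cdot(j-g)\d s+\eta\langle\xi_2,j\rangle-2\eta\int_Sm\,q\cdot j\d s=O(\e).
\]
Taking the supremum over $f$ and $g$ proves \eqref{eq.unif}.
\end{proof}

\subsection{The least-square functional}

\noindent Let $d=2$ and let $\Gamma$ be an arc. As in \cite[\S5.4]{Dap}, the slip on $\Gamma_\theta=(\Id+\theta)(\Gamma)$ is $G(s_{\Gamma_\theta})$, where $s_{\Gamma_\theta}$ is the normalized arc length and $G:[0,1]\to\R^2$ is a given profile. Set $\bar s(\theta)=s_{\Gamma_\theta}\circ(\Id+\theta)$. Given $u_{\mathrm{obs}}\in L^2(\Gobs)^2$, the approximate objective function is
\[
J_\e(\theta)=\frac12\big\|M_\e(\theta)\,G(\bar s(\theta))-u_{\mathrm{obs}}\big\|^2_{L^2(\Gobs)}.
\]
The exact one, $J_0(\theta)$, is defined in the same way from $M_0$.

\begin{corollary}
Let $k\ge0$ and $G\in\calC^k([0,1])^2$, with no condition at $0$ and $1$. Then $J_\e$ and $J_0$ are of class $\calC^k$ near $0\in\Theta$, and
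\[
\|J_\e^{(l)}(0)-J_0^{(l)}(0)\|\le C\e\qquad\text{for }0\le l\le k.
\]
\end{corollary}
\begin{proof}
The value $\bar s(\theta)(x)$ is the integral of $m$ from the first tip to $x$, divided by its integral over $\Gamma$. So $\bar s$ is analytic with values in $\calC^0(\overline\Gamma)$. After extending $G$ to a $\calC^k$ function on $\R$, we see that $\theta\mapsto G(\bar s(\theta))$ is $\calC^k$ with values in $\calC^0(\overline\Gamma)^2\subset L^2(\Gamma)^2$. This mapping does not depend on $\e$. The result follows from Theorem \ref{th.shape} and the Leibniz rule.
\end{proof}

\section{Conclusion and perspectives}\label{sec.concl}

\noindent We have determined the exact order of the $H^1$ error of the penalized fault model for H\"older slips, for tips and for corners, together with the leading constant of the energy error in the last case. By \eqref{eq.red}, no nonzero slip gives an $H^1$ error smaller than order $\e$. The observations and their shape derivatives converge at this rate for all square integrable slips.

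Several questions remain open. Theorem \ref{th.shape} requires a smooth interface and $\calC^3$ deformations, whereas the first derivative of the exact functional is calculated in \cite{Dap} for $\calC^1$ deformations. It would be useful to know the rate at which the derivatives with respect to the vertices of a polygonal fault converge. It is also natural to look for an analogue of Theorem \ref{th.poly} for polyhedral faults in three dimensions. Lastly, we have not considered the interplay between $\e$ and the mesh size.

\appendix
\section{A few auxiliary facts}

\subsection{Local elliptic regularity}\label{app.reg}

\noindent We use the following standard results, see \cite[Theorems 4.16, 4.18 and 4.20]{McL}. Consider a system $-\operatorname{div}(B\nabla v)=f$ with $f\in L^2$. The coefficients $B$ are Lipschitz and possibly complex, and the associated form satisfies a G\aa rding inequality on $H^1$. Let $v$ be a weak $H^1$ solution.
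\begin{itemize}
\item The field $v$ is $H^2$ in the interior. It is $H^3$ there if $B$ is $\calC^2$ and $f=0$.
\item It is $H^2$ up to any $\calC^2$ portion of the boundary on which its trace is $H^{3/2}$, or on which its conormal derivative is $H^{1/2}$.
\item Suppose that $v$ is a solution on both sides of a $\calC^2$ interface, with continuous conormal derivative and with jump in $H^{3/2}$. Then it is $H^2$ up to the interface on each side.
\end{itemize}
These statements are local. The norm of $v$ is bounded by the norms of the data and by its $H^1$ norm on a slightly larger set. The constants depend only on the geometry, on the bounds for $B$, and on the constants in the G\aa rding inequality.

\subsection{Two estimates in fractional Sobolev spaces}

\begin{lemma}\label{lem.sob}
\begin{enumerate}
\item[(i)] If $\phi$ is Lipschitz on $\R$ and supported in $[-1,1]$, then
\[
\|\phi\|_{H^{1/2}(\R)}^2\le C\int_{-1}^1|s||\phi'(s)|^2\d s+C\int_0^1\frac{|\phi(s)-\phi(-s)|^2}s\d s .
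\]
\item[(ii)] If $f\in L^2(\R)$ is supported in $[-\e,\e]$, then $\|f\|^2_{H^{-1/2}(\R)}\le C\e|\log\e|\,\|f\|_{L^2}^2$. If $f$ is also odd, the factor $|\log\e|$ can be removed.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In polar coordinates, extend $\phi$ to the upper half-plane by
\[
\tfrac12(1+\cos\vartheta)\phi(\rho)+\tfrac12(1-\cos\vartheta)\phi(-\rho).
\]
The Dirichlet integral of this function is bounded by the right-hand side, and the function vanishes for $\rho\ge1$. The Poincar\'e and trace inequalities give the result.

(ii) The contribution of $|\xi|>1/\e$ to $\int(1+\xi^2)^{-1/2}|\widehat f|^2\d\xi$ is at most $C\e\|f\|_{L^2}^2$. For $|\xi|\le1/\e$, we use $|\widehat f(\xi)|^2\le C\|f\|^2_{L^1}\le C\e\|f\|_{L^2}^2$. If $f$ is odd, it has mean zero, and this bound improves by the factor $\e^2\xi^2$. Integration in $\xi$ gives both estimates.
\end{proof}

\end{document}
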